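# Quasi-NP-Hardness of Learning Programs and Partial MCSP within (1−ε)n, and a Matching Barrier for One-Sided Information-Theoretic Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara (FOCS'22) proved NP-hardness of minimizing a program or a circuit consistent with a partial function on $n$ bits. For truth tables, his inapproximability factor is $n^{\alpha}$ for a small constant $\alpha>0$. His reductions are *one-sided*: they never err on satisfiable formulas. They are also *information-theoretic*: their No instances defeat even time-unbounded programs.

We determine how far reductions with these two properties can go in quasi-polynomial time, including the leading constant. For every $\epsilon>0$, we give such a reduction from SAT with factor $(1-\epsilon)n$. In particular, partial MCSP on truth tables of length $N$ is NP-hard to approximate within $(1-\epsilon)\log_2 N$ under randomized quasi-polynomial-time reductions. Conversely, a many-one reduction of this kind with factor $(1+\epsilon)n$ would give coNP quasi-polynomial-time Arthur–Merlin proofs.

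The hardness proof charges a program for the *dimension* of what it knows about a random matrix. The barrier turns a reduction into a short interactive game, which we analyze by interpolating between VC dimension and Littlestone dimension.

## 1 Introduction

Given a partial function $f\colon\{0,1\}^n\to\{0,1,*\}$, how well can one estimate the size of the smallest hypothesis that agrees with $f$ wherever it is defined? When $f$ is a list of examples and hypotheses are time-bounded programs, this is Ko's problem MINLT [Ko91]. When $f$ is a truth table and hypotheses are circuits, it is the partial Minimum Circuit Size Problem, MCSP\*. We present a hardness result for both problems, followed by a matching barrier.

### 1.1 Hardness of Approximation

Hirahara [Hir22] proved that both problems are NP-hard under randomized polynomial-time reductions. He obtained the factor $n^{1/(\log\log n)^{O(1)}}$ for learning linear functions by programs, and $n^{\alpha}$ for truth tables. The latter is the best published factor that we know for MCSP\*.

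He also identified a linear factor as a critical point. Hardness of weak learning with factor $1.01n$, under suitable reductions, would exclude Heuristica [Hir22, Appendix A]. Informally, a learner can compete with an $s$-bit program by memorizing about $s$ examples.

Hirahara and Nanashima [HN26] studied a related transition for average-case *agnostic* learning, in terms of the advice complexity $\ell$ of sampling. There, hardness at factor $\ell^{1-o(1)}$ characterizes average-case hardness of NP, and hardness at factor $O(\ell)$ characterizes one-way functions. Much larger factors are known for oracle and conditional variants, in which the hypothesis gets free access to part of the instance [HIR23].

We show that, in quasi-polynomial time, hardness of the original problems reaches $n$ with leading constant 1.

**Theorem 1.1.** *For every constant $\epsilon>0$, a randomized quasi-polynomial-time algorithm maps a formula $\varphi$ to the truth table of a partial function $f\colon\{0,1\}^n\to\{0,1,*\}$ and an integer $s=2^{o(n)}$ with the following properties.*

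**Yes:** *If $\varphi$ is satisfiable, then with probability 1, $f$ is consistent with an $s^{o(1)}$-time program of size $s$ and with a circuit of size $s/\log s$.*

**No:** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$, $f$ is consistent with no program of size $(1-\epsilon)n\cdot s$, regardless of running time, and with no circuit of size $(1-\epsilon)n\cdot s/\log s$.*

Thus MINLT, MCSP\*, and the problems MKTP\* and MINKT\* of [Hir22] are NP-hard to approximate within $(1-\epsilon)n$ under randomized quasi-polynomial-time reductions.

The larger factor has two costs relative to [Hir22]. The reduction takes quasi-polynomial time, and the No case excludes consistent hypotheses rather than weakly correlated ones.

### 1.2 A Matching Barrier

Hirahara expected that information-theoretic techniques cannot reach the factor $1.01n$ [Hir22, Section 3]. Barriers are known for improper learning [ABX08] and for total strings [HW16; SS22]. They do not cover exact consistency with a partial function, where a small hypothesis may be wrong on just one example. We prove a barrier even in this setting.

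**Theorem 1.2.** *Let $\epsilon>0$ be a constant and let $T(m)\ge m$ be time-constructible. Suppose that a randomized algorithm maps formulas $\varphi$ of length $m$, in time $T(m)$, to triples $(f,1^t,1^s)$. Here $f$ is a partial function on $n\geq1$ bits, given as a list or as a truth table. Suppose that the following hold.*

**Yes:** *If $\varphi$ is satisfiable, then with probability 1, some $t$-time program of size $s$ is consistent with $f$.*

**No:** *If $\varphi$ is unsatisfiable, then with positive probability, no program of size $(1+\epsilon)n\cdot s$ is consistent with $f$, regardless of running time.*

*Then unsatisfiability has a public-coin interactive proof with $O(\log T)$ rounds and verifier time $T^{O(1)}$.*

If $T$ is quasi-polynomial, round reduction [BM88; GVW02] gives $\mathsf{coNP}\subseteq\mathsf{AMTIME}(2^{\mathrm{polylog}\,m})$. Unless this inclusion holds, the threshold for one-sided information-theoretic quasi-polynomial-time many-one reductions is $n$, up to a factor $1\pm\epsilon$.

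Theorem 1.2 limits a class of reductions. It does not give an approximation algorithm, and it does not apply to reductions that exploit the efficiency of hypotheses in the No case.

## 2 An Overview of Our Proofs

### 2.1 Hardness

In [Hir22], an input of $f$ consists of the name of a constraint, a seed, and encrypted shares of the label. To reach the factor $(1-\epsilon)n$, almost every input bit must contribute one unit to the gap. We therefore need a covering problem in which

$$\text{gap}\ \approx\ \text{ciphertext length}\ \gg\ \log(\text{instance size}).$$

We give two constructions that satisfy the first relation but not the second.

1. A hitting set instance has gap and edge size about $k$. Its log-size is $\mathrm{poly}(k)$.
2. A linear-algebraic instance has gap and ciphertext length about $h$. Its log-size is $O(h\log^{10}m)$.

The second construction assigns a subspace to every $h$-tuple of proof bits. One dimension suffices to record the true bits, whereas cheating on a position requires its unit vector. All tuples in a constraint share $h-1$ positions, so the ciphertext pays for those positions only once.

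Composing the two constructions multiplies their gaps and ciphertext lengths. Their log-sizes only add, up to a factor $O(\log k)$. Taking $k\approx\log^{11}m$ and $h=\mathrm{poly}(k)$ gives both relations.

We then prove a subspace version of Hirahara's extraction lemma, which converts dimension into program size. To handle circuits, we use many independent keys with one shared decoder. This preserves the leading constant and needs no locally encodable code.

### 2.2 The Barrier

Merlin names inputs, Arthur labels them at random, and finally Merlin must exhibit an output of the reduction that agrees with all the labels. If $\varphi$ is satisfiable, Merlin is unlikely to survive $s+3$ labels.

Conversely, if Merlin has no winning strategy, then the outputs of the reduction have short consistent programs. Sending the inputs one at a time gives programs of size about $sn$, but takes too many rounds. Sending them all at once loses a logarithmic factor. We show that $O(\epsilon^{-1}\log T)$ batches lose only a factor $1+\epsilon$.

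## 3 Open Problems

**Polynomial time.** Can the reduction of Theorem 1.1 run in polynomial time?

**Weak learning.** Does the factor $(1-\epsilon)n$ persist if small programs must have small advantage in the No case? Our hitting set step does not provide this.

**Two-sided error.** Does Theorem 1.2 hold for reductions that may err on satisfiable formulas? In our protocol, Merlin could steer toward the erroneous outputs.

**Organization.** Section 4 collects known results. Section 5 proves hardness of the covering problem, and Section 6 proves the extraction lemma. Sections 7 and 8 prove Theorems 1.1 and 1.2.

## 4 Preliminaries

Let $\mathbb F=\mathrm{GF}(2)$, and let logarithms be binary. The length $m$ of $\varphi$ is assumed to be large. Sections 5–7 use a rational constant $\delta\in(0,1/20)$, on which hidden constants may depend.

As in [Hir22], programs run on a fixed efficient universal machine with random access to their descriptions. Circuits have arbitrary fan-in-two gates, and their size is the number of gates. "Size $s$" means size at most $s$.

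A *label cover* is a distribution on edges $e=(u,v)\in U\times V$, together with maps $\pi_e\colon\Sigma_U\to\Sigma_V$. Its *value* is the maximum of $\Pr_e[\pi_e(x_u)=x_v]$ over labelings $x$. Random vertices are drawn from the marginals, and vertices of probability zero are discarded.

**Fact 4.1** ([AS98; ALMSS98; Raz98]). *For $\gamma\le 1/2$, one can map $\varphi$ in time $m^{O(\log(1/\gamma))}$ to a label cover with alphabets of size $\mathrm{poly}(1/\gamma)$. Its value is 1 if $\varphi$ is satisfiable, and at most $\gamma$ otherwise.*

**Fact 4.2** ([Hås01]). *For every constant $\eta>0$, one can map $\varphi$ in polynomial time to linear equations over $\mathbb F$ with three variables each. If $\varphi$ is satisfiable, some assignment violates at most an $\eta$ fraction. Otherwise, every assignment violates at least a third.*

**Fact 4.3** ([Rao11]). *The $J$-fold parallel repetition of a label cover of value at most $1-\beta$ has value at most $\exp(-\Omega(\beta^2J))$, with an absolute hidden constant.*

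**Fact 4.4** ([AGHP92; NW94]).

1. *For all $L$ and $\beta$, one can construct in time $\mathrm{poly}(L/\beta)$ a map $G\colon\{0,1\}^{O(\log(L/\beta))}\to\mathbb F^L$ of bias $\beta$. That is, $|\mathbb E_a(-1)^{\langle x,G(a)\rangle}|\le\beta$ for all $x\ne0$.*
2. *For $\ell=O(\sigma)$, one can construct in time $2^{O(\sigma)}$ a family of $2^\sigma$ subsets of $[O(\sigma)]$, each of size $\ell$, with pairwise intersections of size at most $\sigma$.*

**Fact 4.5** (Lupanov and Shannon; see [Weg87]). *Every Boolean function on $\ell$ bits has a circuit of size $(1+o(1))2^\ell/\ell$. For $S\ge n$, circuits of size $S$ compute at most $2^{S\log S+O(S)}$ functions on $n$ bits.*

## 5 The Minimum Subspace Assignment Problem

The following problem replaces the monotone satisfying assignment problem used in [Hir22]. When $d=1$, its constraints are monotone span programs [KW93].

**Definition 5.1.** An instance has a set $I$ of variables with weights $\omega_i>0$, a *dimension* $d$, a *width* $D$, and a set of constraints. A *constraint* consists of a nonzero vector $\tau\in\mathbb F^D$ and a list of pairs $(i_j,\rho_j)$, where $i_j\in I$ and $\rho_j\colon\mathbb F^D\to\mathbb F^d$ is linear. A variable may occur more than once in the list.

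An *assignment* gives each variable a subspace $W_i\subseteq\mathbb F^d$. It *satisfies* the constraint if some $y\in\mathbb F^D$, called a *solution*, has

$$\langle\tau,y\rangle=1\qquad\text{and}\qquad\rho_jy\in W_{i_j}\ \text{ for all }j.$$

The *cost* of the assignment is $\sum_i\omega_i\dim W_i$. The least cost of satisfying all constraints is denoted by OPT.

An instance is *$\sigma$-bounded* if $d\le\sigma$, the weights are integers, and each of the following is at most $2^\sigma$: the weights, $D$, $|I|$, the number of constraints, and the length of each list.

**Theorem 5.2.** *One can map $\varphi$ in deterministic quasi-polynomial time to a $\sigma$-bounded instance of width $D$ and an integer $\Theta\ge1$, where $\log m\le\sigma=o(D)$ and $D\le\sigma^2\le\mathrm{polylog}\,m$, such that:*

**Yes:** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le\Theta$.*

**No:** *Otherwise, $\mathrm{OPT}\ge(1-12\delta)D\Theta$.*

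### 5.1 The Outer Instance

We use the biased long code approach of Dinur, Guruswami, Khot, and Regev [DGKR05]. Weighting the two sides of the label cover differently avoids their multilayered construction and keeps the size singly exponential in $\mathrm{poly}(k)$.

Let $\mu_p$ be the distribution on subsets that includes each element independently with probability $p$. The next lemma is a version of their bound for intersecting families. We prove it by a coupling in the style of Marton [Mar86].

**Lemma 5.3.** *Let $p=(1+\delta)/k<1$, and let $\mathcal F\subseteq2^\Sigma$ satisfy $\mu_p(\mathcal F)\ge\delta$. Then some $F_1,\dots,F_k\in\mathcal F$ cover all but at most $4k\delta^{-2}\ln(1/\delta)$ elements of $\Sigma$.*

*Proof.* Let $\nu$ be $\mu_p$ conditioned on $\mathcal F$. In natural units, $\mathrm{KL}(\nu\|\mu_p)\le\ln(1/\delta)$.

We sample the $k$ sets together, one element $a$ at a time. Let $p_{i,a}$ be the $\nu$-probability of including $a$, given the earlier decisions for $F_i$. Lay consecutive arcs of lengths $p_{1,a},\dots,p_{k,a}$ around a circle of circumference 1. Choose a uniform point, and put $a$ in $F_i$ if the point lies in the $i$-th arc. Each $F_i$ then has distribution $\nu$.

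The element $a$ is covered unless $\sum_ip_{i,a}<1$. In that case, convexity and the inequality $\mathrm{KL}(x\|p)\ge(p-x)^2/(2p)$ for $x\le p$ give

$$\sum_i\mathrm{KL}(p_{i,a}\|p)\ge k\cdot\frac{(\delta/k)^2}{2p}\ge\frac{\delta^2}4.$$

By the chain rule, $\mathbb E\sum_{a,i}\mathrm{KL}(p_{i,a}\|p)\le k\ln(1/\delta)$. Hence the expected number of uncovered elements is at most the stated bound. □

**Lemma 5.4.** *Let $k=\lceil\log^{11}m\rceil$. For some constant integer $c\ge2$, one can map $\varphi$ in time $2^{k^c}$ to a vertex-weighted hypergraph with edges of size at most $(1+2\delta)k$ such that:*

**Yes:** *If $\varphi$ is satisfiable, some hitting set has weight at most $(1+2\delta)/k$.*

**No:** *Otherwise, every hitting set has weight greater than $1-2\delta$.*

*Proof.* Set

$$p=\frac{1+\delta}k,\qquad p'=\frac{\delta^2}{4k},\qquad r=\lceil4\delta^{-3}\ln(1/\delta)\rceil,\qquad L=r(p')^{-r}.$$

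Apply Fact 4.1 with $\gamma=1/(4rkL)=k^{-O(1)}$. The hypergraph has two kinds of vertices:

- $(u,F)$ for $F\subseteq\Sigma_U$, with weight $\Pr[u]\,\mu_p(F)$;
- $(v,F')$ for $F'\subseteq\Sigma_V$, with weight $(4/\delta)\Pr[v]\,\mu_{p'}(F')$.

Consider an edge $e=(u,v)$ and sets $F_1,\dots,F_k$ and $F'_1,\dots,F'_{\lceil\delta k\rceil}$, with repetitions allowed. The vertices $(u,F_i)$ and $(v,F'_j)$ form a hyperedge whenever

$$\bigcup_iF_i\ \cup\ \bigcup_j\pi_e^{-1}(F'_j)=\Sigma_U.$$

The construction takes time $2^{k^{O(1)}}$.

For completeness, take a satisfying labeling and select each vertex whose set contains the corresponding label. This hitting set has weight $p+4p'/\delta=(1+2\delta)/k$.

For soundness, suppose that $H$ is a hitting set of weight at most $1-2\delta$. Call $u$ *light* if $\mu_p\{F:(u,F)\notin H\}\ge\delta$. Call $v$ *light* if $\mu_{p'}\{F':(v,F')\in H\}<1/2$. A random $u$ is light with probability at least $\delta$, and a random $v$ is light with probability at least $1-\delta/2$. So a random edge has two light endpoints with probability at least $\delta/2$.

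For light $u$, Lemma 5.3 gives $k$ vertices $(u,F_i)\notin H$ whose sets cover everything except a set $E_u$ of size at most $\delta rk$.

For light $v$, call a set of at most $r$ labels *blocked* if $(v,F')\in H$ for all its supersets $F'$. The empty set is not blocked. If there are $b$ disjoint blocked sets, then $1-(1-(p')^r)^b<1/2$, so $b<(p')^{-r}$. Let $E_v$ be the union of a maximal disjoint family of blocked sets. Then $|E_v|\le L$, and $E_v$ meets every blocked set.

Let $e=(u,v)$ have light endpoints. If $\pi_e(E_u)$ were disjoint from $E_v$, we could split it into $\lceil\delta k\rceil$ unblocked parts of size at most $r$. Each part has a superset $F'_j$ with $(v,F'_j)\notin H$, giving a hyperedge that avoids $H$. Therefore $\pi_e(E_u)$ meets $E_v$.

Choosing labels at random from these lists gives value at least $(\delta/2)/(\delta rkL)=2\gamma$. Hence $\varphi$ is satisfiable. □

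### 5.2 The Inner Instance

We need a label cover with affine maps and very small completeness error. The idea of tensoring equations for this purpose is due to Khot and Ponnuswami [KP06].

**Lemma 5.5.** *Fix constants $C,\gamma>0$. One can map $\varphi$ in time $2^{O(\log^{10}m)}$ to a label cover with uniform marginal on $U$, alphabets $\Sigma_U=\mathbb F^{J'}$ and $\Sigma_V=\mathbb F^J$ with $J,J'\le\log^{10}m$, and affine maps $\pi_e(x)=A_ex+b_e$, such that:*

**Yes:** *If $\varphi$ is satisfiable, some labeling satisfies all edges except those at a set of "bad" vertices, which has density at most $\log^{-C}m$ in $U$.*

**No:** *Otherwise, the value is at most $\gamma$.*

*Proof.* Apply Fact 4.2 with $\eta=2^{-(C+8)}$. Introduce a coordinate $x_0=1$, and write the equations as $\ell_j(x)=0$ for linear forms $\ell_j$. Let $t=\lceil\log\log m\rceil$, and consider all equations

$$(\ell_{j_1}\otimes\cdots\otimes\ell_{j_t})(X)=0$$

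in a tensor $X$ with $X_{0,\dots,0}=1$. Each has between 1 and $4^t$ free variables. If $\varphi$ is satisfiable, some $x^{\otimes t}$ violates at most an $\eta^t$ fraction.

Otherwise, every $X$ violates at least a $3^{-t}$ fraction. Indeed, by induction, at least a $3^{-(t-1)}$ fraction of the $(t-1)$-fold products $\ell$ have $\ell(X_{\cdot,0})=1$. For each of them, the vector $(\ell(X_{\cdot,i}))_i$ has zeroth coordinate 1, so it violates a third of the original equations.

Form the label cover that chooses a uniform equation and a uniform free variable in it. The solutions of an equation are parametrized affinely by $\mathbb F^{4^t}$, and the map reads off the chosen variable. In the No case, the value is at most $1-12^{-t}$.

By Fact 4.3, $J=O(144^t)=O(\log^{7.2}m)$ repetitions reduce the value to $\gamma$. We have $J'=4^tJ\le\log^{10}m$, and the size is $m^{O(tJ)}$. In the Yes case, call a tuple of equations bad if it contains a violated one. The bad tuples have density at most $J\eta^t\le\log^{-C}m$. □

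The next construction contains the bipartite graph test of Samorodnitsky and Trevisan [ST00], applied to Hadamard codes as in Khot [Kho01]. The test makes $\kappa^2$ queries with only $2\kappa$ free bits, which lets us take a union bound over all solutions.

**Lemma 5.6.** *Let $h=k^c$, with $k$ and $c$ as in Lemma 5.4. One can map $\varphi$ in time $2^{O(h\log^{10}m)}$ to an instance of dimension $h+1$ and width at most $(1+\delta)h$, together with a distribution on its constraints, such that:*

**Yes:** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le1+\delta$.*

**No:** *Otherwise, every assignment of cost at most $(1-\delta)h$ violates a random constraint with probability at least $\delta/4$.*

*Proof.* Let $\kappa=\lceil40/\delta^2\rceil$ and $r=\lfloor\delta h/(2\kappa)\rfloor$. Apply Lemma 5.5 with $\gamma=2^{-4\kappa^2}$, and with $C$ large enough that $h\log^{-C}m\le\delta$.

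Call the elements of $P=U\times\mathbb F^{J'}$ *points*. The variables are the tuples in $P^h$, with equal weights summing to 1. Index the coordinates of $\mathbb F^{h+1}$ by $0,\dots,h$.

A *context* $\theta$ consists of a position $\nu\in[h]$ and a point for each of the other $h-1$ positions. Let $\theta[p]$ be the variable obtained by inserting the point $p$ at position $\nu$. Similarly, for $z\in\mathbb F^{h-1}$, let $z[b]$ be the vector obtained by inserting the bit $b$ at position $\nu$.

A *block* is sampled as follows. Choose $v\in V$ and uniform vectors $a_1,\dots,a_\kappa\in\mathbb F^J$. Independently for each $j\in[\kappa]$, choose an edge $e_j=(u_j,v)$ at $v$ and a uniform $\alpha_j\in\mathbb F^{J'}$. The block has $\kappa^2$ points

$$p_{lj}=(u_j,\ \alpha_j+A_{e_j}^{\top}a_l),$$

each of which is uniformly distributed in $P$.

A random constraint consists of a uniform context and $r$ independent blocks. Its vector $y$ comprises a bit $y_0=\langle\tau,y\rangle$, a vector $z\in\mathbb F^{h-1}$, and separate bits $\xi_1,\dots,\xi_\kappa,\beta_1,\dots,\beta_\kappa$ for each block. For each block and all $l,j$, it requires

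$$\bigl(y_0,\ z[\xi_l+\beta_j+y_0\langle a_l,b_{e_j}\rangle]\bigr)\in W_{\theta[p_{lj}]}.\tag{1}$$

The width is $h+2\kappa r\le(1+\delta)h$, and there are $2^{O(h\log^{10}m)}$ constraints.

*Completeness.* Take the labeling from Lemma 5.5, and give the point $(u,\alpha)$ the value $x(u,\alpha)=\langle\alpha,x_u\rangle$. Let $W_{(p_1,\dots,p_h)}$ be spanned by $(1,x(p_1),\dots,x(p_h))$ and by the unit vectors at the positions whose points have a bad $u$. The cost is at most $1+\delta$.

Set $y_0=1$, let $z$ list the values of the context, and set $\xi_l=\langle a_l,x_v\rangle$ and $\beta_j=\langle\alpha_j,x_{u_j}\rangle$. If $u_j$ is not bad, the bit inserted in (1) equals $x(p_{lj})$. If $u_j$ is bad, either bit is allowed. So every constraint is satisfied.

*Soundness.* Fix an assignment of cost at most $(1-\delta)h$. Let $Q_\theta$ be the set of points $p$ such that $W_{\theta[p]}$ does not contain the $\nu$-th unit vector. A subspace $W$ contains at most $\dim W$ unit vectors, so the average density of $Q_\theta$ is at least $\delta$. Thus, with probability at least $\delta/2$, its density is at least $\delta/2$. Fix such a context. It suffices to show that the constraint is now violated with probability $1-o(1)$.

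Let $X$ count, with multiplicity, the points of the $r$ blocks that lie in $Q_\theta$. The blocks are independent, so Hoeffding's inequality gives

$$X\ge\delta r\kappa^2/4\ge4h$$

with probability $1-o(1)$.

Fix a vector $y$ with $y_0=1$ before sampling the blocks. For $p\in Q_\theta$, at most one bit $b$ satisfies $(1,z[b])\in W_{\theta[p]}$. Set $g(p)=(-1)^b$ when $p\in Q_\theta$ and this bit exists, and set $g(p)=0$ in all other cases. For a block, define

$$G_j(a)=g(u_j,\alpha_j+A_{e_j}^\top a)(-1)^{\langle a,b_{e_j}\rangle},\qquad Z=\prod_{l,j}\bigl(1+(-1)^{\xi_l+\beta_j}G_j(a_l)\bigr)\ge0.$$

If $y$ is a solution, the product of the $r$ values of $Z$ is $2^X$.

**Claim 5.7.** *For each block, $\mathbb E Z\le2$.*

*Proof.* Given $v$, let $G,G'$ be independent copies of $G_j$, arising from $(e,\alpha)$ and $(e',\alpha')$ with $e=(u,v)$ and $e'=(u',v)$. Write $\langle G,G'\rangle=\mathbb E_a\,G(a)G'(a)$. The Fourier expansion of $g_u=g(u,\cdot)$ gives

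$$G(a)=\sum_x\hat g_u(x)(-1)^{\langle\alpha,x\rangle+\langle a,\pi_e(x)\rangle}.$$

By Parseval's identity in $(\alpha,\alpha')$,

$$\mathbb E\langle G,G'\rangle^2=\mathbb E_{v,e,e'}\sum_{x,x':\,\pi_e(x)=\pi_{e'}(x')}\hat g_u(x)^2\,\hat g_{u'}(x')^2\le\gamma.$$

To see the inequality, label $u$ by $x$ with probability $\hat g_u(x)^2$, assigning any remaining probability arbitrarily. Label $v$ by projecting an independently sampled label of a random neighbor. The expected value of this labeling is at least the displayed expectation.

Now expand $Z$. Each term other than 1 has the form $\pm\prod_j\prod_{l\in L_j}G_j(a_l)$, where some $L_j$ is a nonempty set $L$. Given $v,a_1,\dots,a_\kappa$, the functions $G_j$ are independent and bounded by 1. By Cauchy–Schwarz, the expectation of the term has absolute value at most

$$\mathbb E_{v,a_1,\dots,a_\kappa}\Bigl|\mathbb E_G\prod_{l\in L}G(a_l)\Bigr|\le\bigl(\mathbb E\langle G,G'\rangle^{|L|}\bigr)^{1/2}\le\bigl(\mathbb E|\langle G,G'\rangle|\bigr)^{1/2}\le\gamma^{1/4}.$$

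Hence $\mathbb EZ\le1+2^{\kappa^2}\gamma^{1/4}=2$. ◇

By independence and Markov's inequality, the probability that $y$ is a solution and $X\ge4h$ is at most $2^{r-4h}$. There are at most $2^{(1+\delta)h}$ choices of $y$. A union bound shows that a solution exists with probability $o(1)$. □

### 5.3 Composition

*Proof of Theorem 5.2.* The variables are the pairs $(o,i)$, where $o$ is a vertex from Lemma 5.4 and $i$ is a variable from Lemma 5.6. The weight of a pair is the product of the two weights. Let $q=\lceil(4/\delta)\ln(4k)\rceil$.

Take a hyperedge $E$ and an inner constraint $c_o$ for each $o\in E$, *with at most $q$ distinct constraints among them*. For every such choice, create a constraint on $y=(y^o)_{o\in E}$. It imposes the subspace requirements of $c_o$ on $y^o$, using the variables $(o,\cdot)$, and has $\langle\tau,y\rangle=\sum_oy^o_0$.

The zero vector meets every subspace requirement. Therefore the new constraint is satisfied if and only if $W_{(o,\cdot)}$ satisfies $c_o$ for some $o\in E$. After padding with unused coordinates, the width $D$ satisfies $kh\le D\le(1+4\delta)kh$.

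If $\varphi$ is satisfiable, use the inner assignment at each vertex of the small hitting set, and zero subspaces elsewhere. This costs at most $(1+4\delta)/k$.

Suppose that $\varphi$ is unsatisfiable and that $W$ satisfies all constraints. Let $H$ consist of the vertices $o$ for which $W_{(o,\cdot)}$ has inner cost greater than $(1-\delta)h$. We claim that $H$ is a hitting set.

If a hyperedge $E$ avoids $H$, sample $q$ inner constraints. With probability at least $1-2k(1-\delta/4)^q>0$, every $o\in E$ violates one of them. This produces a violated composed constraint, which proves the claim. The cost of $W$ is therefore at least $(1-2\delta)(1-\delta)h\ge(1-3\delta)h$.

Multiply the weights by $\Omega=\lceil kd|I|/\delta\rceil$, where $d=h+1$, and round them up. Rounding adds at most $d|I|\le\delta\Omega/k$ to any cost. We may thus take $\Theta=\lfloor(1+5\delta)\Omega/k\rfloor$. In the No case,

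$$\frac{\mathrm{OPT}}{\Theta}\ge\frac{1-3\delta}{1+5\delta}\,kh\ge(1-12\delta)D.$$

There are at most $2^h\cdot2^{O(qh\log^{10}m)}\cdot q^{2k}$ constraints. The instance is therefore $\sigma$-bounded when $\sigma$ is a sufficiently large constant multiple of $h\log^{10}m\log k$. Since $k\ge\log^{11}m$, we have $\sigma=o(kh)$. The other bounds on $\sigma$ are immediate. □

## 6 A Subspace Extraction Lemma

Fix a $\sigma$-bounded instance, with $\sigma$ large, and set $\lambda=2^{5\sigma}$ and $\alpha=2^{-2\sigma-1}$. A *key* $K$ consists of a matrix $K_i\in\mathbb F^{d\times\lambda\omega_i}$ for each variable $i$.

By Fact 4.4, there is a map $G\colon\{0,1\}^\ell\to\mathbb F^{2^{6\sigma}}$ of bias $\alpha^2/2$, with $\ell=O(\sigma)$. Let $G_i$ be its first $\lambda\omega_i$ coordinates. Take sets $S_1,\dots,S_{2^\sigma}$ of size $\ell$ from the same fact. They index positions of a seed $z$ of length $O(\sigma)$.

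For a constraint $c=(\tau;(i_j,\rho_j)_j)$ and a seed $z$, the $j$-th *pad* is

$$P_j=K_{i_j}G_{i_j}(z_{S_j})\in\mathbb F^d.$$

Define a partial function on $D+O(\sigma)$ bits by

$$f_K\Bigl(c,\ z,\ b\tau+\sum_j\rho_j^\top P_j\Bigr)=b\qquad(b\in\mathbb F),\tag{2}$$

leaving all other values undefined. This is well defined because $\tau\ne0$.

The proof below follows the reconstruction arguments of [NW94; Tre01; Hir22]. Here a hypothesis may know some linear combinations of the rows of $K_i$ without knowing the whole matrix.

**Lemma 6.1.** *For every total Boolean function $M$ and a uniformly random key $K$,*

$$\Pr_K[M\text{ is consistent with }f_K]\le2^{-\lambda(\mathrm{OPT}-1)}.$$

*Proof.* We first define lists that depend on $M$ but not on $K$. A *test* consists of:

- a constraint $c$, an index $j$ in its list, and a bit $b$;
- a setting of the seed outside $S_j$;
- for each other index $j'$ in the list, a table $\{0,1\}^{S_j\cap S_{j'}}\to\mathbb F^d$.

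A test defines $T(a,P)\in\{0,1\}$ as follows. Set $z_{S_j}=a$, use $P$ as the $j$-th pad, and read the other pads from the tables. Then $T(a,P)=1$ if $M$ outputs $b$ on the input formed as in (2). There are at most $2^{O(\sigma)+\sigma2^{2\sigma}}$ tests.

Write $T(a,P)=\sum_w\hat T_a(w)(-1)^{\langle w,P\rangle}$. Let $\mathcal L_i$ be the set of $x\in\mathbb F^{\lambda\omega_i}$ such that

$$\bigl|\mathbb E_a\,\hat T_a(w)(-1)^{\langle x,G_i(a)\rangle}\bigr|\ge\alpha\tag{3}$$

for some test and some $w\in\mathbb F^d$.

Suppose that $L$ vectors satisfy (3) for the same test and the same $w$. Sum their characters with the appropriate signs. Since $|\hat T_a(w)|\le1$, Cauchy–Schwarz gives $(\alpha L)^2\le L+L^2\alpha^2/2$, so $L\le2/\alpha^2$. Consequently,

$$\log(1+2^d|\mathcal L_i|)\le2^{3\sigma}.\tag{4}$$

Given a key, define $W_i=\mathrm{span}\{w:K_i^\top w\in\mathcal L_i\}$.

**Claim 6.2.** *If $M$ is consistent with $f_K$, then $W$ satisfies every constraint.*

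*Proof.* Suppose that $c$ has no solution. Then $\tau$ is orthogonal to $\bigcap_j\rho_j^{-1}(W_{i_j})$, so

$$\tau\in\sum_j\rho_j^\top W_{i_j}^\perp.$$

Choose $z$ and $b$ uniformly. On the input in (2), $M$ outputs $b$ with probability 1. Now add an independent uniform $R_j\in W_{i_j}^\perp$ to each pad. This shifts the last part of the input by a uniform element of a subspace containing $\tau$. The input becomes independent of $b$, so the success probability becomes $1/2$.

Add the vectors $R_j$ one at a time. At some index $j$, the success probability falls by at least $2^{-\sigma-1}$. By averaging, fix $b$, the seed outside $S_j$, and the earlier vectors $R_{j'}$ so that this fall is preserved. Every other pad now depends only on the seed bits in $S_j\cap S_{j'}$, so we have a test $T$. With $i=i_j$,

$$
\begin{aligned}
2^{-\sigma-1}&\le\mathbb E_{a,R_j}\bigl[T(a,K_iG_i(a))-T(a,K_iG_i(a)+R_j)\bigr]\\
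&=\sum_{w\notin W_i}\mathbb E_a\,\hat T_a(w)(-1)^{\langle K_i^\top w,G_i(a)\rangle}.
\end{aligned}
$$

Some term is at least $2^{-\sigma-1-d}\ge\alpha$. Thus $K_i^\top w\in\mathcal L_i$ for some $w\notin W_i$, a contradiction. ◇

If $M$ is consistent with $f_K$, we can therefore choose, for each $i$, linearly independent vectors $w_{i,1},\dots,w_{i,d_i}$ and elements $x_{i,l}\in\mathcal L_i$ such that

$$K_i^\top w_{i,l}=x_{i,l}\ \text{ for all }i,l,\qquad\sum_i\omega_id_i\ge\mathrm{OPT}.$$

By (4), the number of possible choices is at most $2^{2^{3\sigma}d|I|}\le2^\lambda$. For any fixed choice, the equations hold with probability $2^{-\lambda\sum_i\omega_id_i}$. A union bound completes the proof. □

## 7 Hardness of Learning Programs and Partial MCSP

*Proof of Theorem 1.1.* Apply Theorem 5.2 with $\delta\le\epsilon/15$. Set $\ell_0=\lceil\sqrt{\sigma D}\rceil$ and $\Lambda=2^{\ell_0}$. Then $\sigma=o(\ell_0)$ and $\ell_0=o(D)$.

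Choose an independent uniform key $K^\iota$ for each $\iota\in\{0,1\}^{\ell_0}$, and output

$$f(\iota,x)=f_{K^\iota}(x),\qquad s=\lceil(1+\delta)\Lambda\lambda\Theta\rceil.$$

The input length is $n=\ell_0+D+O(\sigma)=(1+o(1))D$. Since $\Theta\le2^{O(\sigma)}$, we have $\log s=(1+o(1))\ell_0=o(n)$. The truth table can be written in time $2^{O(n)}$, which is quasi-polynomial in $m$.

*Completeness.* Take a satisfying assignment $W$ of cost at most $\Theta$. Fix a basis of each $W_i$ and a solution of each constraint. For each $\iota$, store $(K_i^\iota)^\top w$ for all $i$ and all basis vectors $w$ of $W_i$. This takes at most $\lambda\Theta$ bits per value of $\iota$.

Let $(\iota,c,z,\zeta)$ be in the domain of $f$, and let $y$ be the chosen solution of $c$. By (2), its label is

$$\langle y,\zeta\rangle+\sum_j\bigl\langle(K^\iota_{i_j})^\top\rho_jy,\ G_{i_j}(z_{S_j})\bigr\rangle.$$

Since $\rho_jy\in W_{i_j}$, this can be computed from the bits stored for $\iota$. The decoder is the same for every $\iota$. Its description length, running time, and circuit size are $2^{O(\sigma)}=\Lambda^{o(1)}$. We obtain an $s^{o(1)}$-time program of size $(1+o(1))\Lambda\lambda\Theta\le s$.

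For a circuit, view each of the at most $\lambda\Theta$ stored bits as a function of $\iota$. By Fact 4.5, these functions and the decoder together need at most

$$(1+o(1))\frac{\Lambda\lambda\Theta}{\ell_0}+2^{O(\sigma)}\le\frac s{\log s}$$

gates. Both constructions work for every choice of keys.

*Soundness.* Fix a program, and make it a total Boolean function by assigning 0 wherever it fails to output a bit. The keys are independent. By Lemma 6.1, the program is consistent with $f$ with probability at most $2^{-\Lambda\lambda(\mathrm{OPT}-1)}$. So, except with probability $2^{1-\Lambda\lambda}$, there is no consistent program of size

$$\Lambda\lambda(\mathrm{OPT}-2)\ge(1-14\delta)ns.$$

Finally, let $S=(1-15\delta)ns/\log s$. By Fact 4.5, a function with a circuit of size $S$ has a program of size $S\log S+O(S)$, which specifies its index in an enumeration of such functions. Since $\log n=o(\log s)$, this is at most $(1-14\delta)ns$. Hence no circuit of size $S$ is consistent with $f$. □

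## 8 A Barrier Above the Input Length

Let $\mathcal H$ be a class of partial functions on $\{0,1\}^n$, each defined on at most $T$ points, where $T\ge2$. Let $\mathrm{cov}(\mathcal H)$ be the least size of a family of total functions that contains an extension of every member of $\mathcal H$.

For $\mathbf x\in(\{0,1\}^n)^d$ and $\mathbf b\in\{0,1\}^d$, define

$$\mathcal H_{\mathbf x,\mathbf b}=\{f\in\mathcal H:f(x_i)=b_i\text{ for all }i\}.$$

**Definition 8.1.** A class is *$(d,0)$-deep* if it is nonempty. It is *$(d,j+1)$-deep* if, for some $\mathbf x$, all $2^d$ classes $\mathcal H_{\mathbf x,\mathbf b}$ are $(d,j)$-deep.

The case $j=1$ corresponds to VC dimension, and the case $d=1$ to Littlestone dimension. Alon, Hanneke, Holzman, and Moran [AHHM21] studied both for partial classes. The next lemma is their sample compression argument, which we include in the form we need.

**Lemma 8.2.** *There is an absolute constant $C$ such that, if $\mathcal H$ is not $(d,1)$-deep, then $\mathrm{cov}(\mathcal H)\le2^{Cdn\log T}$.*

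*Proof.* We use the one-inclusion theorem [HLW94]. For every $B\subseteq\{0,1\}^{3d}$ of VC dimension at most $d$, there is a rule for guessing any one coordinate from the others that errs on at most $d$ coordinates of each member of $B$.

For each sequence of $3d$ inputs, fix such a rule for the label vectors of the members of $\mathcal H$ defined on the whole sequence. A position, together with labeled inputs at the other positions, now determines a total function: insert the argument at that position and apply the rule. There are $2^{O(dn)}$ such functions.

Fix $f\in\mathcal H$ and a distribution on its domain. If the inputs are independent and the position is uniform, the expected error is at most $1/3$. By the minimax theorem, some distribution on these functions is correct with probability at least $2/3$ at every point of the domain. By Hoeffding's inequality and a union bound, a majority of $O(\log T)$ of them extends $f$. □

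**Lemma 8.3.** *If $\mathcal H$ is not $(d,j)$-deep, then $\mathrm{cov}(\mathcal H)\le2^{dn(j+C\log T)}$.*

*Proof.* Let $c_j$ be the maximum of $\mathrm{cov}$ over classes that are not $(d,j)$-deep. Then $c_0=0$.

Let $j\ge1$, and suppose that $\mathcal H$ is not $(d,j)$-deep. For every $\mathbf x$, choose $\mathbf b(\mathbf x)$ such that $\mathcal H_{\mathbf x,\mathbf b(\mathbf x)}$ is not $(d,j-1)$-deep. Remove these $2^{dn}$ subclasses. The remaining class misses the pattern $\mathbf b(\mathbf x)$ on every $\mathbf x$, so it is not $(d,1)$-deep. By Lemma 8.2,

$$c_j\le2^{dn}c_{j-1}+2^{Cdn\log T}.$$

Solving the recurrence gives the bound. □

The factor $2^{Cdn\log T}$ is paid once, rather than in every round. This is what preserves the leading constant.

*Proof of Theorem 1.2.* We may assume $\epsilon\le1$. Set $j=\lceil4C\epsilon^{-1}\log T\rceil$ and $s_0=C'\log T$, for a sufficiently large constant $C'$. For $s>s_0$, set $d=\lceil(s+3)/j\rceil$. Then

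$$jd\ge s+3\qquad\text{and}\qquad dn(j+C\log T)\le(1+\epsilon/2)ns.\tag{5}$$

On input $\varphi$, Merlin chooses one of two options.

1. He sends coins on which the reduction outputs some $(f,1^t,1^s)$ with $s\le s_0$. Arthur tries all programs of size $s$ for $t$ steps on each defined input. He accepts if none is consistent with $f$.
2. He sends $n,s\le T$ with $s>s_0$. In each of $j$ rounds, he sends $d$ inputs in $\{0,1\}^n$, and Arthur replies with $d$ uniform labels. Finally, Merlin sends coins for the reduction. Arthur accepts if the output has parameters $n,s$ and its function takes all $jd$ prescribed values.

The protocol has $O(\log T)$ rounds, and Arthur runs in time $T^{O(1)}$.

*Soundness.* Suppose that $\varphi$ is satisfiable. Every output of the reduction has a consistent $t$-time program of size $s$, so option 1 fails. In option 2, acceptance requires some program of size $s$ to agree with all of Arthur's labels. A fixed program does so with probability at most $2^{-jd}$. By (5), Arthur accepts with probability at most $2^{s+1-jd}\le1/4$.

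*Completeness.* Call an unsatisfiable formula *exceptional* if Merlin cannot win with certainty. This property is decidable. Suppose that an exceptional formula of length $m$ exists, and let $\varphi$ be the lexicographically first one. Then $\varphi$ is computable from $m$.

Some output $(f,1^t,1^s)$ on $\varphi$ has no consistent program of size $(1+\epsilon)ns$. Since option 1 fails, $s>s_0$. Let $\mathcal H$ be the class of all functions that the reduction can output on $\varphi$ with these parameters $n,s$. Merlin has no winning strategy in option 2, so $\mathcal H$ is not $(d,j)$-deep. By Lemma 8.3 and (5),

$$\mathrm{cov}(\mathcal H)\le2^{(1+\epsilon/2)ns}.$$

Given $m,n,s$, a time-unbounded program can find $\varphi$, enumerate $\mathcal H$, and compute the first smallest covering family. An index into that family specifies an extension of $f$. Since $m,n,s\le T$, this program has size at most

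$$(1+\epsilon/2)ns+6\log T+O(1).$$

For large $m$, this is less than $(1+\epsilon)ns$, a contradiction. There are therefore only finitely many exceptional formulas, and Arthur can accept them directly. □

**Remark 8.4.** The barrier also covers one-sided reductions to the distributional problem of [Hir22, Theorem 1.1] with factor $(1+\epsilon)n$. Drawing $O(ns)$ examples preserves the Yes case with certainty and the No case with positive probability. If the sample contains conflicting labels, Merlin can exhibit them as a third option.
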